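# Divided differences and secant methods for tame semismooth equations

Claude

*Autonomous unpublished manuscript*

**Summary.** We show that $15n$ values of a Lipschitz subanalytic operator in $n$ variables determine, up to an error $h$, an element of its B-differential at a point within $h$ of a given point $x$. The procedure is deterministic and is the same for all such operators. It is valid for all sufficiently small $h$, uniformly for $x$ in a cube. It yields a secant method that is locally Q-superlinearly convergent if the B-differential at the solution consists of nonsingular matrices, and Q-quadratically convergent if the operator is also strongly semismooth. With adapted increments and numbers of values, there are versions for o-minimal and for composite operators. For general semismooth equations with $n\ge2$, we prove that no deterministic iteration without memory, using a bounded number of nearby function values, satisfies a superlinear error estimate.

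## 1. Introduction

Secant methods and finite difference Newton methods solve an equation

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

from values of $F$ alone. At a regular solution of a smooth equation, $n+1$ values per step give quadratic convergence. For semismooth equations the generalized Newton methods of Qi and Sun [19] and Qi [18] converge superlinearly, but they need an element of the generalized Jacobian or of the B-differential. Potra, Qi and Sun [17] proved that in one dimension two function values can replace this element. In $n$ dimensions they treated composite equations whose nonsmooth factor is known and is differentiated exactly. They left the general case open.

Ordinary differences fail even for piecewise linear equations. All generalized Jacobians of

$$F(x)=x-\tfrac13|x_1-x_2|\,(1,1)^{\mathrm T}$$

have determinant one. On the line $x_1=x_2$, however, Newton's method with forward differences maps $x$ to $-2x$, whatever positive increments are used. The difficulty is that the iterates may lie at any distance from the kinks, so the Jacobian has to be approximated *uniformly* in $x$.

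In section three we construct such an approximation. For a Lipschitz subanalytic operator it uses $15n$ values and no information on the structure of the operator. The count does not depend on the number or the shape of the kinks. It is within a constant factor of the $n+1$ values needed to identify an affine map. The class includes the usual reformulations of complementarity problems with analytic data over polyhedral, second-order and semidefinite cones. The construction also covers Lipschitz operators definable in any o-minimal structure, and their finite compositions with $C^1$ maps. In these cases the increments may depend on the operator, and for compositions the count depends on the sizes of the smooth factors.

In section four we obtain a secant method for (1.1). For subanalytic equations it converges Q-superlinearly, or Q-quadratically, under the same hypotheses as the generalized Newton method of [18].

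In section five we show that some assumption beyond semismoothness is necessary. If $n\ge2$, the error estimate behind the one-dimensional result [17, Theorem 4.3] fails for every deterministic local iteration that has no memory and uses a bounded number of values.

The closest earlier work is Nesterov's lexicographic differentiation [16], from which our nested increments are taken, and the discrete gradients of Bagirov et al. [1]. Both are based on limits at a fixed point $x$. Xu and Chang [22] base approximate Newton methods on a uniform consistency condition. Khan and Yuan [14] compute a subgradient from four directional derivatives when $n=2$. The methods of [11,13] need access to the program that evaluates $F$, the differences in [15] are random, and the superlinear methods of [3,10] use derivative information. We do not know of an earlier deterministic approximation of the B-differential from a bounded number of values that is uniform in $x$, even for semialgebraic operators.

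We borrow three ideas from computer science. A matrix is checked through one matrix-vector product, as by Freivalds [9]. Random tests are replaced by a dimension count, as by Heintz and Schnorr [12]. Wrong answers are undone by backtracking, as by Feige et al. [8].

## 2. Some properties of definable operators

Until section five, $\|\cdot\|$ is the maximum norm or the matrix norm induced by it. For a locally Lipschitz $F$, the B-differential $\partial_{\mathrm B}F(x)$ is the set of limits of Jacobians at points tending to $x$. Its convex hull is Clarke's generalized Jacobian $\partial F(x)$ [4]. Both are compact and upper semicontinuous in $x$.

The operator $F$ is semismooth at $x^*$ if, for every $u$, the products $Vu'$ with $V\in\partial F(x^*+tu')$ have a limit as $u'\to u$ and $t\downarrow0$. In that case [19]

$$F(z)-F(x^*)-V(z-x^*)=o(\|z-x^*\|),\qquad V\in\partial F(z),\quad z\to x^*. \tag{2.1}$$

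If $F$ is strongly semismooth at $x^*$, the right side is $O(\|z-x^*\|^2)$.

We fix an o-minimal structure on the real field and call its sets and maps *definable*. Thus first-order formulas built from definable sets describe definable sets, and definable subsets of $\mathbb R$ are finite unions of points and intervals. The structure is *polynomially bounded* if each positive definable function on $(0,1]$ is at least $t^N$ for some $N$ and all small $t$. The globally subanalytic sets form such a structure. It contains all semialgebraic maps and the restrictions of continuous subanalytic maps to closed cubes. We use the following facts [5,7].

**(D1)** A bounded definable function of one variable has one-sided limits.

**(D2)** Definable sets have a dimension, with $\dim\emptyset=-\infty$. It does not increase under definable maps, and the dimension of a finite union is the largest dimension of its members. A definable subset of $\mathbb R^n$ has dimension less than $n$ exactly when it has measure zero. A definable set that projects onto $Z$ with fibers of dimension $e$ has dimension $\dim Z+e$. If $Z\ne\emptyset$, then $\dim(\overline Z\setminus Z)<\dim Z$.

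**(D3)** The discontinuities of a definable function on a nonempty set $Z$ form a set of dimension less than $\dim Z$.

A statement about $\tau=(\tau_1,\dots,\tau_J)$ holds *ultimately* if it holds for all sufficiently small $\tau_1>0$, then all sufficiently small $\tau_2>0$, and so on. Each threshold may depend on the preceding variables. A finite conjunction of statements that hold ultimately also holds ultimately.

Induction on $J$ gives two more facts. For a definable statement, either the statement or its negation holds ultimately. A definable set that ultimately contains $\tau$ has dimension $J$.

A *gauge* is a nondecreasing function $\varphi$ on $(0,1]$ with $0<\varphi(t)\le t$. A list $\tau$ of positive numbers is a *$\varphi$-ladder* if $\tau_1\le\varphi(1)$ and $\tau_{i+1}\le\varphi(\tau_i)$ for all $i$.

**Lemma 2.1** *If a definable statement holds ultimately, then it holds on all $\varphi$-ladders for some definable gauge $\varphi$.*

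*Proof.* The case $J=1$ is clear. Let $J>1$ and $\tau'=(\tau_1,\dots,\tau_{J-1})$. Let $\rho(\tau')$ be the largest $\rho\in[0,1]$ such that the statement holds for all $\tau_J\in(0,\rho)$. By the hypothesis and (D3), ultimately $\rho$ is positive and continuous at $\tau'$. By induction this is true on all $\psi$-ladders for some definable gauge $\psi$.

Let $C_t$ be the closure of the set of ladders $\tau'$ for the gauge $\psi(\cdot/2)$ that satisfy $\tau_{J-1}\ge t$. This set is compact and consists of $\psi$-ladders. Hence

$$\varphi(t)=\min\{\psi(t/2),\ \tfrac12\inf\nolimits_{C_t}\rho\}$$

is positive, and it is a definable gauge with the required property. □

Let $Y(\tau)$ be a definable family of subsets of a nonempty compact definable set $Z$. Denote by $Y_\infty$ the set of points that ultimately belong to $Y(\tau)$. Denote by $Y^\infty$ the set of points each of whose neighborhoods ultimately meets $Y(\tau)$. Both sets are definable, and $Y^\infty$ is compact. The next lemma is a variant of known results on limit sets [6].

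**Lemma 2.2**

*(i) For every $\eta>0$, ultimately all points of $Y(\tau)$ are at distance less than $\eta$ from $Y^\infty$.*

*(ii) If $\dim Y(\tau)\le d$ for all $\tau$, then $\dim Y^\infty\le d$.*

*(iii) $\dim(Y^\infty\setminus Y_\infty)<\dim Z$.*

*Proof.* Each point of $Z\setminus Y^\infty$ is the center of a ball that ultimately misses $Y(\tau)$. Finitely many such balls cover the compact set $\{p\in Z:\operatorname{dist}(p,Y^\infty)\ge\eta\}$. This proves (i).

We prove (ii) and (iii) by induction on $J$. Let $J=1$ and $A=\{(p,\tau):\tau>0,\ p\in Y(\tau)\}$. Then $Y^\infty\times\{0\}\subseteq\overline A\setminus A$, so (ii) follows from (D2). The function

$$\rho(p)=\inf\big(\{1\}\cup\{\tau>0:p\in Y(\tau)\}\big)$$

is positive on $Z\setminus Y_\infty$. A point at which it is positive and continuous is not in $Y^\infty$. Thus (iii) follows from (D3).

Let $J>1$. For fixed $\tau'=(\tau_1,\dots,\tau_{J-1})$, let $C(\tau')$ and $C_0(\tau')$ be the sets $Y^\infty$ and $Y_\infty$ formed with respect to the last variable alone. Applying (i) in that variable gives $Y^\infty\subseteq C^\infty$, and (ii) follows by induction.

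Put $N(\tau')=C(\tau')\setminus C_0(\tau')$. Since $(C_0)_\infty=Y_\infty$,

$$Y^\infty\setminus Y_\infty\subseteq(C^\infty\setminus C_\infty)\cup N_\infty .$$

The first set on the right has dimension less than $\dim Z$ by induction. By the case $J=1$, the set $\{(p,\tau'):p\in N(\tau')\}$ has dimension less than $\dim Z+J-1$. Its fiber over each $p\in N_\infty$ has dimension $J-1$. Hence $\dim N_\infty<\dim Z$. □

The following lemma turns pointwise limits into uniform statements, at the price of $d$ exceptional scales. It is a metric relative of the model-theoretic results on cutting indiscernible sequences by parameters [21, Chapter 4].

**Lemma 2.3** *Let $P$ be a compact definable set with $\dim P\le d$. Let $S(p,\sigma)$ be a definable statement which, for each $p\in P$, holds ultimately in the list $\sigma$. Let $\rho_j=\rho_j(\sigma_j)$, $1\le j\le M$, be positive functions.*

*Then the following holds ultimately in $(\sigma_1,\dots,\sigma_M)$. For every $p\in P$ there are a set $I$ of at most $d$ indices and points $p_j\in P$, $j\notin I$, such that*

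$$S(p_j,\sigma_j)\text{ holds},\qquad \|p_j-p\|\le\rho_j,\qquad p_j=p_{j+1}\ \text{ if } j,j+1\notin I .$$

*Proof.* Put $Z_0=P$. If $Z_i\neq\emptyset$, let $Z_{i+1}=Y^\infty$ for the family $Y(\sigma)=\{z\in Z_i:S(z,\sigma)\text{ fails}\}$. Here $Y_\infty=\emptyset$, so the dimensions decrease strictly by Lemma 2.2(iii). Thus $Z_i\ne\emptyset$ implies $i\le d$.

Put $\eta_j=\min\{1,\rho_1,\dots,\rho_{j-1}\}/(d+1)$. This number depends only on variables preceding $\sigma_j$. By Lemma 2.2(i), ultimately the following holds for all $i$ and $j$: if $z\in Z_i$ and $S(z,\sigma_j)$ fails, then $Z_{i+1}$ has a point within $\eta_j$ of $z$.

Start with $z=p\in Z_0$ and run through $j=M,M-1,\dots,1$. If $S(z,\sigma_j)$ holds, set $p_j=z$. Otherwise put $j$ in $I$ and move $z$, by at most $\eta_j$, into the next set $Z_{i+1}$. There are at most $d$ moves. Each move made before $j$ is reached has length at most $\rho_j/(d+1)$. □

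The pointwise limit that we need is a lexicographic derivative in the sense of [16].

**Lemma 2.4** *Let $\Psi$ be definable and Lipschitz near $0\in\mathbb R^n$. There is a unique matrix $L$ such that, for every $\varepsilon>0$, ultimately in $(t_1,\dots,t_n,s,\delta)$,*

$$\Big\|\frac{\Psi(\delta(t+sv))-\Psi(\delta t)}{\delta s}-Lv\Big\|\le\varepsilon\quad\text{for all }\|v\|\le1 .$$

*Moreover $L\in\partial_{\mathrm B}\Psi(0)$.*

*Proof.* By (D1) and the Lipschitz condition, $(\Psi(\delta u)-\Psi(0))/\delta$ converges locally uniformly as $\delta\downarrow0$ to a definable Lipschitz map $G(u)$.

By Rademacher's theorem and (D2), the pairs $(u,\delta)$ with $\delta>0$ for which $\Psi$ is not differentiable at $\delta u$ form a set of dimension at most $n$. Hence, for almost every $u$, the Jacobian $\Psi'(\delta u)$ exists for all small $\delta$. By (D1) it has a limit $H(u)\in\partial_{\mathrm B}\Psi(0)$. Dominated convergence shows that $H$ is the distributional derivative of $G$. So $G'(t)$ exists and equals $H(t)$ outside a definable null set, and therefore ultimately in $t$.

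By (D1), the iterated limit $L=\lim_{t_1\downarrow0}\cdots\lim_{t_n\downarrow0}G'(t)$ exists. It lies in the closed set $\partial_{\mathrm B}\Psi(0)$. For fixed $t$, letting $\delta\downarrow0$ and then $s\downarrow0$ takes the quotient in the lemma to $G'(t)v$, uniformly in $v$. This proves the estimate, and the estimate determines $L$. □

## 3. A divided difference approximation of the B-differential

Let $F$ be Lipschitz on a neighborhood of a closed cube $X\subset\mathbb R^n$, with values in $\mathbb R^m$. To treat definable and composite operators together, we use a notion similar to Robinson's point-based approximations [20].

A *model of dimension $d$* for $F$ on $X$ is a continuous definable map $\Psi:P\times[-r,r]^n\to\mathbb R^m$, where $r>0$ and $P$ is a compact definable set with $\dim P\le d$. We require that $\Psi(p,\cdot)$ be Lipschitz uniformly in $p$, and that each $x\in X$ have a parameter $p(x)\in P$ with

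$$\|F(x+u)-\Psi(p(x),u)\|\le\omega(\|u\|)\,\|u\|,\qquad \|u\|\le r. \tag{3.1}$$

Here $\omega$ is nondecreasing, independent of $x$, and tends to zero at zero. The model is of *polynomial type* if the structure is polynomially bounded and $\omega(t)=O(t^\alpha)$ for some $\alpha>0$. The algorithm never evaluates the model. There are two main examples.

(a) *$F$ is definable.* Take $P=X$, $\Psi(p,u)=F(p+u)$ and $p(x)=x$. Then $d=n$ and $\omega=0$. For subanalytic $F$ this model is of polynomial type.

(b) *$F$ is a finite composition of $C^1$ maps and locally Lipschitz definable maps between Euclidean spaces.* Replace each $C^1$ factor by its tangent affine map at the intermediate point determined by $x$. Let $p(x)$ consist of $x$ and the coefficients of these affine maps, and let $P$ be a cube containing all $p(x)$. Induction over the factors gives (3.1). Here $d=n+\sum_i b_i(a_i+1)$ if the $C^1$ factors map $\mathbb R^{a_i}$ to $\mathbb R^{b_i}$. The model is of polynomial type if the structure is polynomially bounded and these factors have locally Hölder derivatives.

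Put $R=n+4d$ and $M=2^R-1$. The increments form a list

$$(h,\theta_1,\dots,\theta_M,\beta_1,\dots,\beta_M),\qquad \beta_j=(t_j,s_j,\delta_j),\quad t_j\in\mathbb R^n, \tag{3.2}$$

of $K+1$ positive numbers, where $K=M(n+3)$. For $h<1/e$, the *standard increments* are, in this order,

$$\tau_i=\exp(-\ell^{\,1+i/K}),\qquad i=0,\dots,K,\qquad \ell=\log(1/h). \tag{3.3}$$

Only $R$ of the indices $j$ are used in one run, so the list need not be stored. Given $x$, define the divided differences

$$q_j(v)=\frac{F(x+\delta_j(t_j+s_jv))-F(x+\delta_jt_j)}{\delta_js_j}. \tag{3.4}$$

The algorithm keeps a stack of indices $j_1>\dots>j_k$. At every moment $\kappa=\min\{k,n\}$, and $V$ is the matrix whose $i$th column is $q_{j_i}(e_i)$ for $i\le\kappa$ and zero for $i>\kappa$. Each round checks all current columns at once on a new scale. It then extends the stack by one entry or removes one entry.

**Algorithm 3.1** *(Divided differences with backtracking)*

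*Step 1.* Given $x$ and the list (3.2), set $k:=0$, $j_0:=M+1$, $a:=0$. Perform Steps 2 and 3 exactly $R$ times.

*Step 2.* Set $j:=(a+j_k)/2$ and $v:=\sum_{i\le\kappa}\theta_j^{\,i-1}e_i$. Test whether

$$\|q_j(v)-Vv\|\le\theta_j^{\,n}. \tag{3.5}$$

*Step 3.* If (3.5) holds, set $k:=k+1$ and $j_k:=j$, and compute $q_j(e_k)$ if $k\le n$. Otherwise set $a:=j_k$ and then $k:=k-1$.

*Step 4.* Return $V$.

The test always holds when $k=0$. After $i$ rounds the numbers $a<j_k<\dots<j_0$ are multiples of $2^{R-i}$. Hence every $j$ in Step 2 is an integer with $a<j<j_k$. Each round uses at most three values of $F$.

For the analysis, let $D_j$ be the matrix with columns $q_j(e_1),\dots,q_j(e_n)$, and let $D=(D_1,\dots,D_M)$. For a list $w=(w_1,\dots,w_M)$ of $m\times n$ matrices, let $|w|$ be its largest entry in absolute value. Let $\mathcal E$ be the finite set of all linear maps

$$E(w)=\sum_{i\le\kappa}(w_{l_i}-w_l)e_ie_i^{\mathrm T},\qquad \kappa\le n,\quad l,l_1,\dots,l_\kappa\in\{1,\dots,M\}.$$

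Then $\|E(w)\|\le2n|w|$. Finally put

$$v(\theta)=(1,\theta,\dots,\theta^{n-1})^{\mathrm T},\qquad \varepsilon=\theta_M^{\,n}/(8n).$$

**Lemma 3.2** *Suppose that $F$ has a model of dimension $d$ on $X$. There is a gauge $\varphi$, with $\varphi(t)\le\frac12\min\{t,r\}$, that has the following property. For every $\varphi$-ladder (3.2) and every $x\in X$ there are a set $I$ of at most $2d$ indices and matrices $A_j$ such that, for all $j\notin I$:*

*(i) $\|q_j(v)-A_jv\|\le\varepsilon$ for $\|v\|\le1$;*

*(ii) $A_j=A_{j+1}$ if $j<M$ and $j+1\notin I$;*

*(iii) $A_j\in\partial_{\mathrm B}[\Psi(p_j,\cdot)](0)$ for some $p_j\in P$ with $\|p_j-p(x)\|\le h$;*

*(iv) for each $E\in\mathcal E$, either $\|E(D)\|\le\frac14\theta_j^{\,n}$ or $\|E(D)v(\theta_j)\|\ge\frac74\theta_j^{\,n}$.*

*If the model is of polynomial type, one can take $\varphi(t)\ge t^N$ for some $N$ and all small $t$.*

*Proof.* Let $\tilde q_j$ and $\tilde D$ be defined like $q_j$ and $D$, with $\Psi(p,\cdot)$ in place of $F(x+\cdot)$. Let $L(p)$ be the matrix of Lemma 2.4 for $\Psi(p,\cdot)$. It is characterized by a first-order formula, so it is definable in $p$. We first prove that the following statement holds ultimately in (3.2).

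$(*)$ For every $p\in P$ there are a set $I$ of at most $2d$ indices and points $p_j\in P$, $j\notin I$, which are equal for consecutive indices and satisfy

$$\|p_j-p\|\le h,\qquad \|\tilde q_j(v)-L(p_j)v\|\le\varepsilon/2\quad(\|v\|\le1), \tag{3.6}$$

$$\|E(\tilde D)\|\le\tfrac18\theta_j^{\,n}\quad\text{or}\quad\|E(\tilde D)v(\theta_j)\|\ge\tfrac{15}8\theta_j^{\,n}\qquad(E\in\mathcal E). \tag{3.7}$$

For $\beta=(\beta_1,\dots,\beta_M)$ with small entries, let $W(\beta)$ be the set of all lists $\tilde D$ obtained as $p$ ranges over $P$. These sets have dimension at most $d$. They lie in a fixed cube, by the uniform Lipschitz condition. By Lemma 2.2(ii), the compact set $W^\infty$ has dimension at most $d$. It does not depend on $h$ or on the $\theta_j$.

Consider the statement

$$T(w,\theta):\qquad\text{for each }E\in\mathcal E,\ \text{ either }E(w)=0\ \text{ or }\ \|E(w)v(\theta)\|\ge2\theta^n .$$

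For fixed $w$ it holds for all small $\theta$, because $E(w)v(\theta)$ is a polynomial of degree less than $n$ whose coefficients are the columns of $E(w)$. Apply Lemma 2.3 to $W^\infty$ and $T$. Ultimately in $(\theta_1,\dots,\theta_M)$, every $w\in W^\infty$ has a set $I_1$ of at most $d$ indices and points $w^j$, $j\notin I_1$, such that $T(w^j,\theta_j)$ holds and $|w^j-w|\le\theta_j^{\,n}/(32n)$.

Fix $h$ and such numbers $1>\theta_1>\dots>\theta_M$. By Lemma 2.2(i), ultimately in $\beta$, every $\tilde D$ is within $\theta_M^{\,n}/(32n)$ of some $w\in W^\infty$. For $j\notin I_1$ we then have $\|E(\tilde D)-E(w^j)\|\le\theta_j^{\,n}/8$, which gives (3.7).

Next apply Lemma 2.3 to $P$ and the estimate of Lemma 2.4, with $\varepsilon/4$ in place of $\varepsilon$. By uniform continuity of $\Psi$, we can choose $\rho_j(\beta_j)\le h$ so that changing $p$ by at most $\rho_j$ changes each $\tilde q_j(v)$, $\|v\|\le1$, by at most $\varepsilon/4$. Ultimately in $\beta$ we obtain (3.6) outside a set $I_2$ of at most $d$ indices. Taking $I=I_1\cup I_2$ proves $(*)$.

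The statement $(*)$ is definable. By Lemma 2.1 it holds on all ladders for a definable gauge $\varphi_0$. Choose a gauge $\varphi\le\varphi_0$ with

$$\varphi(t)\le\tfrac12\min\{t,r\},\qquad \omega(2\varphi(t))\le t^{n+1}/(64n).$$

For a model of polynomial type this can be done with $\varphi(t)\ge t^N$ for small $t$.

On a $\varphi$-ladder we have $\delta_j\le\varphi(s_j)$ and $s_j\le\theta_M$. So for $p=p(x)$ and $\|v\|\le1$, (3.1) gives

$$\|q_j(v)-\tilde q_j(v)\|\le4\omega(2\delta_j)/s_j\le\varepsilon/2 .$$

In particular $\|E(D)-E(\tilde D)\|\le n\varepsilon\le\theta_j^{\,n}/8$. Now (i)–(iv) follow from $(*)$ with $A_j=L(p_j)$. □

**Theorem 3.3** *Suppose that $F$ has a model of dimension $d$ on $X$, and let $\varphi$ be the gauge of Lemma 3.2. For every $x\in X$ and every $\varphi$-ladder (3.2), Algorithm 3.1 uses at most $3(n+4d)$ values of $F$, all at points within $h$ of $x$. It returns a matrix $V$ with*

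$$\operatorname{dist}\Big(V,\ \operatorname{conv}\bigcup_{\|z-x\|\le h}\partial_{\mathrm B}F(z)\Big)\le h. \tag{3.8}$$

*For definable $F$ with the model (a), at most $15n$ values are used, and*

$$\operatorname{dist}(V,\partial_{\mathrm B}F(z))\le h\quad\text{for some }z\text{ with }\|z-x\|\le h. \tag{3.9}$$

*If the model is of polynomial type, in particular if $F$ is subanalytic, these conclusions hold with the standard increments for all $x\in X$ and all $h\le h_0$. The number $h_0>0$ does not depend on $x$.*

*Proof.* Take $I$ and $A_j$ from Lemma 3.2. Let $\Pi_\kappa$ be the projection onto the first $\kappa$ coordinates. For $j\notin I$ and $\|v\|\le1$, part (i) gives

$$\|D_j-A_j\|\le n\varepsilon\le\tfrac18\theta_j^{\,n},\qquad \|q_j(v)-D_jv\|\le\tfrac14\theta_j^{\,n}. \tag{3.10}$$

We consider the two outcomes of a test.

*A successful test with $j\notin I$.* Before the stack is extended, $V-D_j\Pi_\kappa=E(D)$ for some $E\in\mathcal E$. By (3.5) and (3.10),

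$$\|E(D)v(\theta_j)\|=\|Vv-D_jv\|\le\tfrac54\theta_j^{\,n}.$$

Part (iv) therefore gives $\|E(D)\|\le\frac14\theta_j^{\,n}$. The new column, if there is one, is the corresponding column of $D_j$. Hence after Step 3

$$\|V-A_j\Pi_\kappa\|\le\tfrac12\theta_j^{\,n}. \tag{3.11}$$

This holds regardless of how the earlier columns were obtained.

*A failed test.* We claim that the interval $[j,j_k]$ meets $I$. Suppose it does not. Then $A_j=A_{j_k}$ by (ii). The matrix $V$ is the same as it was just after $j_k$ was put on the stack, so (3.11) holds for $j_k$. Since $v=\Pi_\kappa v$ and $\theta_{j_k}\le\theta_j$,

$$\|q_j(v)-Vv\|\le\varepsilon+\tfrac12\theta_{j_k}^{\,n}\le\theta_j^{\,n}.$$

This contradicts the failure of the test.

Let $f$ be the number of failed tests. A failure increases $a$ from a value below $j$ to $j_k$. Thus the $f$ intervals $[j,j_k]$ are disjoint, and all of them lie below the final stack. It follows that $f\le2d$ and that at most $2d-f$ indices of the final stack belong to $I$.

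The final stack has height $R-2f$. The number of its entries in positions $n,n+1,\dots$ is

$$R-2f-n+1=4d-2f+1>2d-f .$$

One of these entries is therefore an index $j\notin I$. When it was put on the stack, (3.11) held with $\kappa=n$, and $V$ has not changed since. Hence

$$\|V-A_j\|\le\tfrac12\theta_j^{\,n}\le\tfrac12h .$$

For the model (a), this and (iii) give (3.9).

For a general model, let $\bar A$ be the mean of $F'$ over the cube $x+\delta_jt_j+\delta_js_j[0,1]^n$. This cube lies within $2\delta_j\le h$ of $x$, so $\bar A$ belongs to the compact convex set in (3.8). The $i$th column of $\bar A$ is the mean of $q_j(v+e_i)-q_j(v)$ over the face $v_i=0$ of the unit cube. By (i), $\|\bar A-A_j\|\le2n\varepsilon\le h/4$, and (3.8) follows. All evaluation points lie in cubes of this form, and there are at most $3R$ of them.

Finally, the standard increments satisfy $\tau_{i+1}=\tau_i^{\,\ell^{1/K}}$. If $\varphi(t)\ge t^N$ for small $t$, they form a $\varphi$-ladder once $h$ is small and $\ell^{1/K}\ge N$. □

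Some discontinuous operation, such as the branching in Step 3, is unavoidable in (3.9). For $F(x)=|x|$, an approximation depending continuously on $x$ would have to take the value $0$ somewhere, while all B-differentials lie in $\{-1,1\}$.

## 4. A secant method for $n$-dimensional equations

We now take $m=n$ and use $V$ in the generalized Newton step.

**Algorithm 4.1** *(A secant method for $F(x)=0$)*

*Step 1.* Given $x^0\in\mathbb R^n$ and $d$, set $k:=0$.

*Step 2.* If $F(x^k)=0$, stop. Otherwise compute $V_k$ by Algorithm 3.1 at $x^k$, with $h=\|F(x^k)\|^2$.

*Step 3.* Set $x^{k+1}=x^k-V_k^{-1}F(x^k)$ and $k:=k+1$. Go to Step 2.

For models of polynomial type we use the standard increments. Otherwise we use $\varphi$-ladders, with $\varphi$ from Lemma 3.2.

**Theorem 4.2** *Let $x^*$ be a solution of (1.1). Suppose that $F$ is semismooth at $x^*$ and has a model of dimension $d$ on a cube centered at $x^*$. Assume one of the following:*

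*(i) all matrices in $\partial F(x^*)$ are nonsingular;*

*(ii) $F$ is definable, the model is (a), and all matrices in $\partial_{\mathrm B}F(x^*)$ are nonsingular.*

*Then, for every $x^0$ sufficiently near $x^*$, Algorithm 4.1 is well defined and either stops at $x^*$ or converges to $x^*$ Q-superlinearly. It uses at most $3(n+4d)+1$ function values per step. If $F$ is strongly semismooth at $x^*$, the convergence is Q-quadratic.*

*Proof.* By (2.1), upper semicontinuity and nonsingularity, the solution $x^*$ is isolated. Let $x\ne x^*$ be near $x^*$, and put $e=\|x-x^*\|$. Then $h=\|F(x)\|^2=O(e^2)$. Let $V$ be the matrix computed at $x$.

By Theorem 3.3 and upper semicontinuity, the distance from $V$ to $\partial F(x^*)$ tends to zero with $e$. In case (ii) so does its distance to $\partial_{\mathrm B}F(x^*)$. These sets are compact, so in both cases $V^{-1}$ exists and is bounded for small $e$.

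If $\|z-x\|\le h$ and $W\in\partial_{\mathrm B}F(z)$, then (2.1) gives, uniformly in $z$ and $W$,

$$F(x)-W(x-x^*)=F(z)-W(z-x^*)+O(h)=o(e).$$

This estimate is preserved by convex combinations of the matrices $W$. By (3.8) it also holds for $V$. Therefore

$$x-V^{-1}F(x)-x^*=-V^{-1}\big(F(x)-V(x-x^*)\big)=o(e).$$

Under strong semismoothness each $o(e)$ becomes $O(e^2)$. The assertions follow by induction on $k$. □

Locally Lipschitz definable operators are semismooth [2]. We thus obtain the following result, in which the algorithm depends on nothing but $n$.

**Corollary 4.3** *Let $F$ be Lipschitz and subanalytic near a solution $x^*$ of (1.1), and let all matrices in $\partial_{\mathrm B}F(x^*)$ be nonsingular. Then Algorithm 4.1, with $d=n$ and the standard increments, converges locally Q-superlinearly using at most $15n+1$ function values per step. The convergence is Q-quadratic if $F$ is strongly semismooth at $x^*$.*

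By example (b), Theorem 4.2(i) applies to both composite classes of [17] when the nonsmooth factor is definable. More values are needed than in [17], but the factors are never evaluated separately and no element of a B-differential has to be supplied.

## 5. General semismooth equations

In this section norms are Euclidean. A *$\nu$-point iteration function* $T$ evaluates $F$ at a given point $x$ and at up to $\nu-1$ further points, and then returns a point $T_F(x)$. Each of these points is an arbitrary function of $x$ and of the values obtained before it. No continuity is assumed. We call $T$ *local* if all evaluation points lie within $\rho(\|F(x)\|)$ of $x$, for a fixed function $\rho$ with $\rho(r)\to0$ as $r\to0$.

Algorithm 4.1 with the standard increments is of this kind. So is the modified secant method of [17], for which $\nu=2$. When $n=1$, that method satisfies

$$\|T_F(x)-x^*\|=o(\|x-x^*\|) \tag{5.1}$$

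at every semismooth zero with nonzero lateral derivatives. We show that this has no analogue for $n\ge2$. We first defeat $T$ on one scale.

**Lemma 5.1** *Let $T$ be a $\nu$-point iteration function in $\mathbb R^2$, and put $c=\frac12(16\nu(\nu+2))^{-\nu}$. Let $\xi^0\in\mathbb R^2$, $r>0$ and $x=\xi^0+re_1$. Then there is a map $\Gamma(y)=G(y-\xi)$ with the following properties:*

*(i) $G$ is continuous, piecewise linear and positively homogeneous, and its Jacobians are within $1/4$ of the identity;*

*(ii) $\|\xi-\xi^0\|\le r/2$ and $\|\Gamma(x)\|=r$;*

*(iii) the point $T_\Gamma(x)$ and all evaluation points used to compute it are at distance at least $cr$ from $\xi$.*

*Proof.* We maintain a finite set $Y$ with assigned values, a point $\xi$, and a number $\Delta>0$. The point $\xi$ stays at distance at least $\Delta$ from every line through two points of $Y$.

Initially $Y$ consists of the vertices of the equilateral triangle with center $\xi^0$ and vertex $x$. The value at $y$ is $y-\xi^0$, and $\xi=\xi^0$, $\Delta=r/2$. The rays from $\xi$ through $Y$ divide the plane into sectors of angle less than $\pi$. Let $\Gamma$ be affine on each sector, zero at $\xi$, and equal to the assigned values on $Y$.

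Put $\eta=1/(8\nu)$. Suppose that $\xi$ is moved to $\xi'$ with $\|\xi'-\xi\|\le\eta\Delta$, while the values on $Y$ are kept. No line through two points of $Y$ is crossed, so the rays keep their cyclic order.

Consider a sector bounded by the rays through $y$ and $y'$, with Jacobian $A$. Its affine map changes by $-\lambda(\cdot)A(\xi'-\xi)$, where $\lambda$ is the affine function that vanishes at $y$ and $y'$ and equals one at $\xi'$. As long as $\|A\|\le5/4$, the Jacobian changes by at most $\|A\|\eta/(1-\eta)\le2\eta$.

Now run $T$ from $x$, treating its output as one more evaluation point. A point already in $Y$ receives its assigned value. A new point determines at most $\nu+2$ new lines. The strips of half-width $\Delta'=\eta\Delta/(2\nu+4)$ around these lines cover an area of at most $2(\eta\Delta)^2$ in the disc of radius $\eta\Delta$ about $\xi$. We can therefore move $\xi$ to a point of this disc outside the strips. We then add the new point to $Y$, assign to it the value of the updated $\Gamma$, and replace $\Delta$ by $\Delta'$. Adding the point does not change $\Gamma$.

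There are at most $\nu$ moves. Hence the Jacobians stay within $2\eta\nu=1/4$ of the identity, $\xi$ moves by at most $r/16$, and finally $\Delta\ge cr$. No assigned value is ever changed, so the run just described is the run of $T$ on the final map $\Gamma$. □

**Theorem 5.2** *Let $n\ge2$, and let $T$ be a local $\nu$-point iteration function. There is a Lipschitz operator $F:\mathbb R^n\to\mathbb R^n$, semismooth at every point and with all generalized Jacobians within $1/2$ of the identity, whose zero $x^*$ satisfies*

$$\limsup_{x\to x^*}\frac{\|T_F(x)-x^*\|}{\|x-x^*\|}\ge\frac c4>0 .$$

*Proof.* It suffices to treat $n=2$. Indeed, extend a planar operator by the identity in the other coordinates and start $T$ in the plane. Projecting its evaluation points and its output defines a local $\nu$-point iteration function in $\mathbb R^2$.

Choose numbers $r_j>0$ with

$$2r_{j+1}+\rho(r_{j+1})\le cr_j/(4j),\qquad j\ge1 .$$

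Start from $\xi^0=0$. Applying Lemma 5.1 to $\xi^{j-1}$ and $r_j$ gives a starting point $x^j$ and a map $\Gamma_j(y)=G_j(y-\xi^j)$. The points $\xi^j$ converge to some $x^*$, with

$$\|x^*-\xi^j\|\le r_{j+1}=o(r_j),\qquad \|x^j-x^*\|\le2r_j .$$

For $j\ge2$, the evaluation points $y$ of the $j$th run satisfy

$$cr_j/2\le\|y-x^*\|\le cr_{j-1}/4, \tag{5.2}$$

and the output of that run satisfies the first of these inequalities.

By the Arzelà–Ascoli theorem, a subsequence of the $G_j$ converges uniformly on the unit circle to a positively homogeneous Lipschitz map $G$. Keep only these stages and renumber them. Then (5.2) and $\|x^*-\xi^j\|=o(r_j)$ remain valid.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to zero on $[0,1/4]$ and to one on $[1/2,\infty)$. Write $u=y-x^*$ and $\chi_j(y)=\chi(\|u\|/(cr_j))$. Define $F(x^*)=0$, $F=\Gamma_1$ for $\|u\|\ge cr_1/2$, and

$$F=\chi_j\Gamma_j+(1-\chi_j)\Gamma_{j+1}\qquad\text{for } cr_{j+1}/2\le\|u\|\le cr_j/2 .$$

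On the annulus (5.2) we have $F=\Gamma_j$. Hence $T_F(x^j)=T_{\Gamma_j}(x^j)$, and

$$\|T_F(x^j)-x^*\|\ge cr_j/2\ge(c/4)\|x^j-x^*\| .$$

It remains to verify the properties of $F$. The map $\Gamma_j$ is used only where $\|u\|\ge cr_j/4$. By homogeneity, $A(y-\xi^j)=\Gamma_j(y)$ for all $A\in\partial\Gamma_j(y)$. Therefore, uniformly on that region as $j\to\infty$,

$$\Gamma_j(y)=G(u)+o(\|u\|),\qquad Au=G(u)+o(\|u\|). \tag{5.3}$$

The gradient of $\chi_j$ is $O(1/r_j)$, and on its support $\Gamma_j-\Gamma_{j+1}=o(r_j)$ by (5.3). So the cutoff contributes only $o(1)$ to the Jacobians of $F$. After discarding finitely many stages, all Jacobians are within $1/2$ of the identity. By (5.3), $F$ is continuous at $x^*$, and hence it is Lipschitz.

From (5.3) we also get $Vu=G(u)+o(\|u\|)$ for $V\in\partial F(x^*+u)$ as $u\to0$. Since $G$ is continuous and positively homogeneous, $F$ is semismooth at $x^*$. Near any other point $F$ is piecewise smooth, and therefore semismooth. □

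## 6. Final remarks

For deterministic local iterations without memory that use a bounded number of values, the question left open in [17] has a two-sided answer. If $n\ge2$, none of them satisfies (5.1) on all regular semismooth equations. A single one, with $15n+1$ values per step, satisfies (5.1) at every zero of a Lipschitz subanalytic operator where the B-differential consists of nonsingular matrices. Theorem 5.2 concerns the estimate (5.1) as $x\to x^*$, not the behavior of each individual orbit. It makes no assertion about randomized methods or methods with memory.

Our positive results count function values in exact arithmetic. The standard increments lead to differences as small as $\exp(-2\log^2(1/h))$. The proof gives no explicit value of $h_0$, and the one it produces is extremely small. Algorithm 3.1 is therefore not proposed for fixed precision. We have not determined the best constant in place of $15$, nor whether increments bounded below by a power of $h$ that is independent of $F$ can suffice.
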